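\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\capa}{\mathrm{cap}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\uwait}{u_{\mathrm{wait}}}
\newcommand{\uwrite}{u_{\mathrm{write}}}
\newcommand{\uhold}{u_{\mathrm{hold}}}

\title{The Hebbian Gate: Every Finite-State Plasticity Rule Stores\\ a Bit per Synapse or Only Polylogarithmically Many per Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A brain has far more synapses than neurons. The Dragon Hatchling (BDH) model of Kosowski et al.\ makes use of this by keeping the state of attention on synapses, under a Hebbian update. Its authors propose that Hebbian learning is necessary for this purpose as well as sufficient, and ask which other local rules could serve.

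We answer the question for all deterministic finite-state plasticity rules. Call a rule Hebbian if it contains a \emph{gate}: short signal patterns by which one neuron makes the synapse wait, write a bit supplied by the other neuron, and hold that bit. A Hebbian rule stores a bit on every synapse of every graph. Our main result is that every other rule stores only $n\,\polylog(n)$ bits among $n$ neurons. This holds even with all $n^2$ synapses present, with unlimited time, and with neurons that coordinate their signals arbitrarily. Every synaptic state can then be recovered from two polylogarithmic labels, one at each endpoint. No rule has an intermediate capacity such as $n^{1.1}$ or $n^2/\log n$.

The same gate governs attention. Every Hebbian rule simulates any finite-precision softmax Transformer exactly, with one synapse per bit of its key-value cache and a constant number of rounds per layer. A look-up task that needs $O(T)$ neurons under a Hebbian rule needs $T^2/\polylog(T)$ neurons of polylogarithmic memory under any other.

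As a by-product, a relation recognized by a synchronous finite automaton either contains every bipartite graph or has polylogarithmic adjacency labels.
\end{abstract}

\tableofcontents

\section{Introduction}

A language model has to keep its context somewhere. The Transformer keeps it in a key-value cache. A network of $n$ neurons joined by $m\gg n$ synapses can keep it in the neurons, which are few, or in the synapses, which are many.

Synapses are hard to use for this purpose, because they cannot be addressed individually. Each sees only the signals of its two endpoints, and each of those signals is also seen by many other synapses. Whether the $m$ synapses act as $m$ separate memory cells therefore depends on the local rule that updates them.

We determine exactly when they do, and show that otherwise they add almost nothing to the memory of the neurons.

\subsection{Motivation}

\paragraph{Is Hebbian learning needed for attention?}
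\citet{bdh} describe language inference as a local graph dynamics, in which coincident activity of neurons $i$ and $j$ reweights an edge variable $\sigma(i,j)$. A central point of their design is that state should grow with the number of edges. Their Section~2.5 concludes, as an empirical finding, that the Hebbian mechanism is sufficient for reasoning at the scale of the brain and is plausibly needed. Their Appendix~D states related requirements on pairwise interactions as a hypothesis.

Sufficiency can be supported by one working model. Necessity concerns all other rules, including those with hidden variables, saturation, and sensitivity to spike order. It also concerns all codes that the neurons might use to drive such a rule, over any length of time.

\paragraph{Towards a classification of kernels.}
Section~2.4 of the same paper raises the choice of the local rule, or \emph{kernel}, as a foundational problem, and suggests examining small kernels case by case. Even for one small kernel it is not evident what to examine, since the network and the signal histories are unbounded. Looking for a product term in the update formula does not settle it. We will see an additive rule that stores $n^2$ bits, and a rule driven entirely by the correlation of its two inputs that stores only $n\,\polylog(n)$.

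\subsection{Intuition of results: waiting, writing, and holding}

Think of one neuron as supplying an address and the other as supplying data. The data neuron presents a stream of bits. To store one of them, the synapse must ignore the earlier bits, respond to the chosen bit, and ignore the later bits. We call these three abilities a \emph{Hebbian gate}. In the classical rule, the address neuron waits by staying silent, writes by firing, and holds by staying silent again.

Suppose there is no gate. Then a feature of the data that the synapse can ignore both before and after a given moment cannot be written at that moment. Informally, the synapse can respond only to features that it monitors over a long stretch of the past or of the future. A typical example is checking that two spike trains have agreed so far.

Monitoring of this kind sorts the $n$ neurons into smaller and smaller groups. A neuron can fall into the minority of its group at most $\log n$ times, and at other times its relevant behavior can be predicted from the majority. This suggests that only a few moments of each neuron's history need to be recorded, however long the history is. Most of the paper is devoted to making this argument work for an arbitrary finite automaton.

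\subsection{Contribution of this work}

\paragraph{A gap in synaptic capacity.}
Section~\ref{sec:kernels} defines kernels and gates and states the main result, which is proved in Sections~\ref{sec:algebra}--\ref{sec:labels}.

\begin{claim}[informal overview of results on capacity]
Fix a deterministic finite-state plasticity rule.
\begin{itemize}
\item If it has a Hebbian gate, it stores $\Theta(m)$ bits on every graph with $m$ synapses.
\item If it has none, it stores at most $n\,\polylog(n)$ bits on every graph with $n$ neurons, and its whole synaptic state can be represented by $\polylog(n)$ bits at each neuron.
\end{itemize}
(Cf.\ Claim~\ref{cl:main}.)
\end{claim}

The second bound is optimal up to the power of the logarithm, since some rules without a gate store $\Omega(n\log n)$ bits.

\paragraph{A criterion for attention.}
Section~\ref{sec:attention} draws the consequence for the link between Transformers and local graph dynamics.

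\begin{claim}[informal overview of results on attention]
A rule can carry the key-value cache of a Transformer on its synapses, with a number of neurons governed by context length \emph{plus} width, if and only if it has a Hebbian gate. Otherwise the number of neurons is governed by context length \emph{times} width, up to polylogarithmic factors (cf.\ Claims~\ref{cl:sim} and~\ref{cl:recall}).
\end{claim}

All results are unconditional. They are asymptotic in $n$ for a fixed rule; Section~\ref{sec:scope} discusses this scope.

\subsection{Notation}

\paragraph{Signal histories.}
Presynaptic signals come from a finite set $\A$ and postsynaptic signals from a finite set $\B$. A word over $\A$ is a \emph{row}, and a word over $\B$ is a \emph{column}. Rows and columns that appear together in a formula have the same length.

\paragraph{Time.}
Intervals of time are half-open sets of integers, $J=[J^-,J^+)$. The restriction of a word $w$ to $J$ is $w_J$. Logarithms are binary and $n\ge2$. Hidden constants depend only on the rule.

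\section{Synaptic kernels: a dichotomy for local edge dynamics}\label{sec:kernels}

\subsection{Formalism for finite-state plasticity}

\begin{definition}[kernel and capacity]
A \emph{kernel} $\K$ consists of a finite set of states $Q$, an initial state $q_0$, and a map $\delta:Q\times\A\times\B\to Q$. We write $q\cdot(u,v)$ for the state reached from $q$ on reading row $u$ and column $v$ in step. We assume that every state is reachable from $q_0$.

Let $G$ be a directed graph with $n$ neurons and $m$ edges, called synapses. In round $t$, each neuron $i$ emits signals $a_t(i)\in\A$ and $b_t(i)\in\B$, and each synapse evolves by
\[
\sigma_0(i,j)=q_0,\qquad \sigma_{t+1}(i,j)=\delta\bigl(\sigma_t(i,j),\,a_t(i),\,b_t(j)\bigr).
\]
A configuration $\sigma$ is \emph{reachable} if it equals $\sigma_T$ for some $T$ and some choice of all the signals. The \emph{capacity} $\capa(\K,G)$ is the logarithm of the number of reachable configurations.
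\end{definition}

The state of a synapse may include a weight, eligibility traces, timers, and other hidden variables. A modulatory factor delivered through either neuron is part of that neuron's signal. The edge-reweighting kernels of \citet{bdh} take this form once their variables and rates are rounded to a fixed precision, with one kernel for each choice of rates.

Nothing is assumed about how the signals are produced. An upper bound on capacity therefore applies to all neuron models and all circuits around the synapses, including circuits whose signals depend on the current synaptic state.

\subsection{Definition of the Hebbian gate}

\begin{definition}[Hebbian gate]\label{def:gate}
A \emph{presynaptic gate} consists of states $q$ and $r_0\ne r_1$, rows $\uwait,\uwrite,\uhold$, and columns $v_0,v_1$, all of one length $\ell$, such that for all $x,y\in\{0,1\}$,
\begin{equation}\label{eq:gate}
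q\cdot(\uwait,v_x)=q,\qquad q\cdot(\uwrite,v_x)=r_x,\qquad r_y\cdot(\uhold,v_x)=r_y .
\end{equation}
A \emph{postsynaptic gate} is defined with the roles of rows and columns exchanged. A kernel is \emph{Hebbian} if it has a gate of either kind.
\end{definition}

The state $q$ may equal $r_0$ or $r_1$. The definition asks for a lasting change that depends jointly on the activity of both neurons. It does not refer to the sign of that change, so it also admits rules usually called anti-Hebbian.

\begin{observation}
Whether a kernel is Hebbian can be tested in time polynomial in the size of its transition table. A Hebbian kernel has a gate of length $\ell<|Q|^8$.
\end{observation}
\begin{proof}
Follow the eight runs in \eqref{eq:gate} simultaneously. This defines a graph on $Q^8$, with an outgoing edge for each choice of the next letter of the five words. A gate is a path from $(q,q,q,q,r_0,r_0,r_1,r_1)$ to $(q,q,r_0,r_1,r_0,r_0,r_1,r_1)$.
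\end{proof}

\subsection{The capacity gap}

\begin{claim}[main theorem]\label{cl:main}
Let $\K$ be a kernel.
\begin{enumerate}
\item[(a)] If $\K$ is Hebbian, then $m\le\capa(\K,G)\le m\log|Q|$ for every graph $G$ with $m$ synapses. Any assignment of one bit to each synapse can be written in $O(n)$ rounds.
\item[(b)] If $\K$ is not Hebbian, there are a constant $c$ and functions $\mathrm{Dec}_n$ with the following property. For every reachable configuration $\sigma$ of a graph $G$ with $n$ neurons, the neurons can be given labels $\Lambda(i)$ of $\lfloor c\log^c n\rfloor$ bits such that
\[
\sigma(i,j)=\mathrm{Dec}_n\bigl(\Lambda(i),\Lambda(j)\bigr)\quad\text{for every synapse }(i,j).
\]
In particular, $\capa(\K,G)\le c\,n\log^c n$.
\end{enumerate}
\end{claim}
\begin{proof}[Proof of (a)]
By symmetry, take a presynaptic gate. Let $x(i,j)$ be the desired bits, with $x(i,j)=0$ on non-edges. First, all neurons play one row and one column leading from $q_0$ to $q$. Then come $n$ steps of $\ell$ rounds. In step $k$, neuron $i$ plays the row $\uwait$ if $k<i$, $\uwrite$ if $k=i$, and $\uhold$ if $k>i$. Neuron $j$ plays the column $v_{x(k,j)}$. By \eqref{eq:gate}, synapse $(i,j)$ ends in state $r_{x(i,j)}$. The upper bound is immediate.
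\end{proof}

Part (b) is proved in Sections~\ref{sec:algebra}--\ref{sec:labels}. The labels constructed there determine the whole map $Q\to Q$ applied to a synapse, so the bound also holds for any fixed assignment of initial states. By concatenating labels, it holds as well for networks that mix a fixed finite set of non-Hebbian kernels.

The theorem has a consequence for automata that makes no mention of neurons.

\begin{observation}[automatic relations]
Let a finite automaton over $\A\times\B$ define a relation between rows and columns. Consider its $0/1$ matrices on $n$ rows and $n$ columns of any common length. Either every square $0/1$ matrix occurs, or all these matrices have adjacency labels of $\polylog(n)$ bits, and so number at most $2^{n\,\polylog(n)}$.
\end{observation}
\begin{proof}
Take the minimal deterministic automaton as the kernel. If it has a gate, some continuation is accepted from exactly one of $r_0,r_1$. Append it to the histories built in part (a). Otherwise apply part (b).
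\end{proof}

\subsection{Examples on both sides of the gap}

Table~\ref{tab:ex} lists some kernels with binary signals. They are verified in Appendix~\ref{apx:examples}.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
\emph{Kernel} & \emph{States} & \emph{New state} & \emph{Hebbian?}\\
\midrule
Rule of \citet{willshaw} & $\{0,1\}$ & $\max(\sigma,ab)$ & yes\\
BDH reweighting, clipped and undamped & $\{0,\dots,k\}$ & $\min(\sigma+ab,k)$ & yes\\
Gated overwrite & $\{0,1\}$ & $(1-a)\sigma+ab$ & yes\\
Additive, three levels & $\{0,1,2\}$ & $\sigma+a-b$, clipped & yes\\
Additive, two levels & $\{0,1\}$ & $\sigma+a-b$, clipped & no\\
Mismatch counter & $\{0,\dots,k\}$ & $\min(\sigma+|a-b|,k)$ & no\\
\bottomrule
\end{tabular}
\caption{Kernels with signals $a,b\in\{0,1\}$, initial state $0$, and fixed $k\ge1$.}\label{tab:ex}
\end{table}

The additive rule has no product term, yet a third level gives it a gate, through saturation and spike order. The mismatch counter does have a product term, since $|a-b|=a+b-2ab$, yet it has no gate. Its capacity on the complete graph with loops is at least $\log n!$: give the neurons distinct rows, and use any permutation of these words as the columns.

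\subsection{Comparison to other classifications}

\paragraph{Theories of synaptic memory.}
Hebbian rules are traditionally identified by a product term in an expansion of the weight update \citep{gerstner}. \citet{dayan} optimized additive local rules for associative memory. Synapses with finitely many states have been studied extensively under streams of random patterns \citep{amit,fusi}, and \citet{lahiri} bound the memory curves of all Markov synapses in that setting. These analyses specify how memories are presented to the synapses. Claim~\ref{cl:main} ranges over all ways of presenting them, which is what a statement of necessity requires.

\paragraph{Hereditary graph classes.}
The reachable matrices of a kernel are closed under taking submatrices. \citet{abbm} show that excluding a bipartite pattern leaves at most $2^{n^{2-\varepsilon}}$ graphs, with $\varepsilon>0$ depending on the pattern. To our knowledge, this is the strongest earlier bound that applies to all kernels unable to write some pattern. It cannot be improved to near-linear in general: the subgraphs of a projective plane already give $2^{\Omega(n^{3/2})}$ graphs without a four-cycle. Short adjacency labels \citep{knr} are a stronger conclusion still, and do not follow from counting \citep{hatami}. \citet{chandoo} studies automata as decoders of words that are required to have length $O(\log n)$. Here the words have unbounded length, and the task is to shorten them.

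\paragraph{Two-party computation.}
\citet{tesson} classify the communication complexity of regular languages by algebraic means, as a function of word length. Low communication does not imply low capacity: looking up one bit at an index is cheap to communicate, and is exactly what a gate does. The idea that one small embedded pattern decides the power of a two-party primitive appears in cryptography in the completeness theorem of \citet{kilian}.

\paragraph{Techniques.}
We use the classical theory of minimal ideals of finite semigroups \citep{rhodes}, and a Ramsey theorem for monoids \citep{jecker} in the line of \citet{simon}. Prediction by a majority that can halve only $\log n$ times is familiar from the halving algorithm \citep{littlestone}. For the particular case of Hamming distance, a related heavy-path idea underlies the data structure of \citet{cgl}.

\section{Expressing the Transformer using any Hebbian kernel}\label{sec:attention}

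\paragraph{Networks over a kernel.}
A \emph{network over $\K$} has $n$ neurons with registers of $\kappa$ bits, a graph of synapses obeying $\K$, and wires of fixed weight. In each round, a neuron emits its two plasticity signals and one number, as functions of its register. It receives three sums of the numbers emitted by its neighbors: over its incoming wires, its incoming synapses, and its outgoing synapses. A synapse in state $\sigma$ has weight $\theta(\sigma)$, for a fixed map $\theta:Q\to\{0,1\}$. The neuron then updates its register by a fixed function of the register, these sums, and its part of the external input. Plasticity is never switched off.

\paragraph{Finite-precision Transformers.}
Consider a causal Transformer with $L$ layers, $H$ heads, width $D$, feed-forward width $O(D)$, and context length $T$, acting on embedded tokens. Its numbers have $\beta$ bits in fixed-point format. Sums, linear maps, and the two attention products are accumulated exactly and then rounded. All other operations are rounded functions of $O(1)$ numbers and the position. Softmax is computed by exponentiating, summing, and dividing. The key-value cache has $2LTD\beta$ bits.

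\begin{claim}[a gate is sufficient]\label{cl:sim}
Let $\K$ be Hebbian. Every such Transformer is simulated exactly by a network over $\K$ with $2LTD\beta$ synapses, $O(L(HT+D\beta))$ neurons, and registers of $O(\beta+\log(LTD))$ bits, in $O(L)$ rounds per token.
\end{claim}
\begin{proof}
The construction is given in Appendix~\ref{apx:sim}.
\end{proof}

The construction assigns a neuron to each position of each head. Layouts of this kind are known for specific plasticity rules \citep{tyulmankov,ellwood}; see also \citet{garavaglia} for a recent cortical realization of attention heads. What we add is that any gate will do. A gate may be usable only once per synapse, but the cache is also written only once.

For necessity, consider the task of \emph{$(T,d)$-recall}. The network is shown vectors $y_1,\dots,y_T\in\{0,1\}^d$ one at a time. It is then shown an index $\tau$ and must output $y_\tau$.

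\begin{claim}[a gate is necessary]\label{cl:recall}
If $\K$ is Hebbian, $(T,d)$-recall is solved by a network over $\K$ with $T+d$ neurons and registers of $O(\log T)$ bits. If $\K$ is not Hebbian, every network over $\K$ that outputs each requested bit correctly with probability at least $2/3$ satisfies
\[
n\,(\kappa+c\log^c n)\ \ge\ 0.08\,Td,
\]
with $c$ as in Claim~\ref{cl:main}. The lower bound allows randomized neurons, arbitrary communication between them, and arbitrary readout of the synapses.
\end{claim}
\begin{proof}
The upper bound is in Appendix~\ref{apx:sim}. For the lower bound, draw the $Td$ input bits independently and uniformly. Let $Z$ be the contents of all registers and synapses just before $\tau$ is shown. By Fano's inequality, $Z$ has mutual information at least $1-h_2(1/3)>0.08$ with each input bit, where $h_2$ is the binary entropy. The bits are independent, so the entropy of $Z$ is at least $0.08\,Td$. By Claim~\ref{cl:main}(b), it is at most $n\kappa+cn\log^c n$.
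\end{proof}

One attention head with $D=O(d+\log T)$ and $\beta=O(\log T)$ solves recall. Let each key encode its position in binary, and let the last query encode $\tau$. Make the logit equal to $-\beta$ times the Hamming distance of the two codes, so that every wrong exponential rounds to zero. For $d=T$, this Transformer is simulated by $O(T\log T)$ neurons over any Hebbian kernel. Over any other kernel, it needs $T^2/\polylog(T)$ neurons with polylogarithmic registers.

\section{Analysis: the algebra of kernels without a gate}\label{sec:algebra}

We begin the proof of Claim~\ref{cl:main}(b) by restating the absence of a gate as an identity in a monoid. Section~\ref{sec:prediction} uses the identity to show that a neuron's history is predictable at almost all times. Section~\ref{sec:labels} builds the labels.

\subsection{Background: finite monoids}

An element $e$ of a monoid $M$ is \emph{idempotent} if $e^2=e$. An \emph{ideal} is a nonempty set $I\subseteq M$ with $MIM\subseteq I$. Collapsing an ideal to one element gives the quotient monoid $M/I$. We use Ramsey's theorem for triangles and the following three facts.
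\begin{itemize}
\item[(F1)] Every finite nonempty semigroup $S$ has an idempotent $g$ such that $gSg$ is a group with identity $g$.
\item[(F2)] In a finite monoid, if $g\in xM$ and $x\in MgM$, then $x\in gM$. Dually, if $g\in My$ and $y\in MgM$, then $y\in Mg$.
\item[(F3)] In a monoid with $k$ elements, every sequence of $(Nk^4)^k$ elements contains $N$ consecutive nonempty blocks whose products are all the same idempotent.
\end{itemize}
Facts (F1) and (F2) are standard \citep[Appendix~A]{rhodes}. Fact (F3) follows from \citet[Theorem~1]{jecker}.

\subsection{Tame pairings}

A \emph{pairing} is a surjective morphism from the words over $\A\times\B$ onto a finite monoid $M$. We write it as $f(u,v)$, so that $f(uu',vv')=f(u,v)f(u',v')$. We abbreviate $f(u_J,v_J)$ to $f(u,v)_J$. A kernel defines the pairing in which $f(u,v)$ is the map $q\mapsto q\cdot(u,v)$, with maps composed from left to right.

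\begin{definition}[tame pairing]
A pairing is \emph{tame} if the following holds, and also holds with rows and columns exchanged. Whenever $e,\bar e$ are idempotents and
\[
f(z,v_0)=f(z,v_1)=e,\qquad f(\bar z,v_0)=f(\bar z,v_1)=\bar e
\]
for some rows $z,\bar z$, we have $e\,f(u,v_0)\,\bar e=e\,f(u,v_1)\,\bar e$ for every row $u$.
\end{definition}

The definition is unchanged by reversing time, which replaces $M$ by its opposite monoid. Throughout, $z$ plays the role of waiting and $\bar z$ the role of holding.

\begin{observation}\label{obs:tame}
The pairing of a non-Hebbian kernel is tame.
\end{observation}
\begin{proof}
Suppose the maps $ef(u,v_0)\bar e$ and $ef(u,v_1)\bar e$ differ at a state $q'$. Put $q=q'e$ and $r_x=q\,f(u,v_x)\,\bar e$, so that $r_0\ne r_1$. The columns $v_0v_0$ and $v_1v_0$, with the rows $\uwait=zz$, $\uwrite=u\bar z$ and $\uhold=\bar z\bar z$, satisfy \eqref{eq:gate}. A failure of the exchanged condition gives a postsynaptic gate in the same way.
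\end{proof}

For an idempotent $e$, write $u\sim_e v$ if $e\,f(u,v)\,e=e$.

\begin{claim}\label{cl:alg}
Let $f$ be a tame pairing, and let $e,\bar e$ be idempotents.
\begin{enumerate}
\item[(a)] If $z\sim_e v$, $z\sim_e v'$ and $z'\sim_e v$, then $z'\sim_e v'$. In other words, rows with a common $\sim_e$-neighbor have the same $\sim_e$-neighbors.
\item[(b)] If $f(z,v)=e$, $f(\bar z,v)=\bar e$, $z\sim_e v'$ and $\bar z\sim_{\bar e}v'$, then $e\,f(u,v)\,\bar e=e\,f(u,v')\,\bar e$ for every row $u$.
\item[(c)] For every surjective morphism $\pi:M\to M'$, the pairing $\pi f$ is tame.
\end{enumerate}
\end{claim}
\begin{proof}
(a) Choose $u^\circ,v^\circ$ with $f(u^\circ,v^\circ)=e$. The row $u^\circ zu^\circ$ has value $e$ against both columns $v^\circ vv^\circ$ and $v^\circ v'v^\circ$. Apply tameness, with both idempotents equal to $e$, to the row $u^\circ z'u^\circ$. This gives $ef(z',v')e=ef(z',v)e=e$.

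(b) Against both columns $vvv$ and $vv'v$, the row $zzz$ has value $e$ and the row $\bar z\bar z\bar z$ has value $\bar e$. Apply tameness to the row $zu\bar z$.

(c) Suppose $\pi f(z,v_x)=\varepsilon$ and $\pi f(\bar z,v_x)=\bar\varepsilon$ for $x=0,1$, with $\varepsilon,\bar\varepsilon$ idempotent. Let $S\subseteq M\times M$ be the semigroup generated by $g_x=(f(z,v_x),f(\bar z,v_x))$, $x=0,1$. Take $g=g_{x_1}\cdots g_{x_k}$ as in (F1), with $k\ge1$. Put
\[
w=v_{x_1}\cdots v_{x_k},\qquad \omega=|gSg|,\qquad w_x=(w\,v_x\,w)^\omega,\qquad j=\omega(2k+1).
\]
Then $(f(z^j,w_x),f(\bar z^j,w_x))=(gg_xg)^\omega=g$ for both $x$. The two coordinates of $g$ are idempotents, with images $\varepsilon$ and $\bar\varepsilon$. Apply tameness of $f$ to the columns $w_0,w_1$ and the row $z^k\,u\,\bar z^{\,j-k-1}$, and then apply $\pi$. The result is $\varepsilon\,\pi f(u,v_0)\,\bar\varepsilon=\varepsilon\,\pi f(u,v_1)\,\bar\varepsilon$. The exchanged condition is symmetric.
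\end{proof}

\section{Analysis: predictability of signal histories}\label{sec:prediction}

In this section, fix a tame pairing $f$ and a set $V$ of at most $n$ columns of length $T$. Fix also a binary tree of height at most $h$, where $h\ge1$, whose nodes are nonempty intervals. The root is $[0,T)$, and the two children of a node partition it.

For a node $W$ and elements $p,s\in M$, call columns $v,v'\in V$ \emph{$(W,p,s)$-equivalent} if
\[
p\,f(u,v)_W\,s=p\,f(u,v')_W\,s\qquad\text{for every row }u.
\]
The \emph{context} of a pair $(u,v)$ at $W$ is $(p,s)=\bigl(f(u,v)_{[0,W^-)},\,f(u,v)_{[W^+,T)}\bigr)$. For this context, $f(u,v)$ is determined by $u$ and the equivalence class of $v$.

There may be as many as $n$ classes. We give each row a short list of classes at each node, and then show that these lists cover a given column at almost all times.

\subsection{Prediction by majorities}

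Let $C$ be an interval, and let $z$ be a row indexed by $C$. For an idempotent $e$ and an interval $J\subseteq C$, define
\[
\Ext_e(z,J)=\{x\in V:\ \text{some column $w$ indexed by $C$ has } w_J=x_J \text{ and } z\sim_e w\}.
\]
The column $w$ need not come from $V$. Two properties are immediate. The set shrinks as $J$ grows. For fixed $z$ and $J$, whether $x$ belongs to it depends only on $f(z,x)_J$.

\begin{definition}[prediction]\label{def:pred}
Fix $(W,p,s)$. A pair of nonempty sets $X,\bar X\subseteq V$ \emph{predicts} $v\in V$ if there are an interval $C\supseteq W$ and rows $z,\bar z$ indexed by $C$ such that:
\begin{enumerate}
\item[(P1)] $e=f(z,v)_C$ and $\bar e=f(\bar z,v)_C$ are idempotent;
\item[(P2)] at least half of $X$ lies in $\Ext_e(z,W)$, and at least half of $\bar X$ lies in $\Ext_{\bar e}(\bar z,W)$;
\item[(P3)] $p\in M\,e\,f(z,v)_{[C^-,W^-)}$ and $s\in f(\bar z,v)_{[W^+,C^+)}\,\bar e\,M$.
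\end{enumerate}
\end{definition}

The interval $C$ and the rows $z,\bar z$ may depend on $v$.

\begin{claim}[few classes are predicted]\label{cl:few}
The columns predicted by one pair $X,\bar X$ lie in at most $4|M|^4$ classes of $(W,p,s)$-equivalence.
\end{claim}
\begin{proof}
For each predicted $v$, fix witnesses $C,z,\bar z$. Attach to $v$ all tuples
\[
\bigl(x,\ \bar x,\ f(z,v)_W,\ f(z,x)_W,\ f(\bar z,v)_W,\ f(\bar z,\bar x)_W\bigr)
\]
with $x\in X\cap\Ext_e(z,W)$ and $\bar x\in\bar X\cap\Ext_{\bar e}(\bar z,W)$. By (P2), $v$ receives at least $|X||\bar X|/4$ tuples, out of $|X||\bar X||M|^4$ possible ones. It is enough to show that two columns $v,v'$ sharing a tuple are equivalent.

Let $C,z,\bar z,e,\bar e$ be the witnesses of $v$, and let $z',\bar z'$ be the witness rows of $v'$. Let $\tilde v$ be $v_C$ with its part on $W$ replaced by $v'_W$. Let $\tilde z$ be $z$ with its part on $W$ replaced by $z'_W$.

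The shared tuple gives $f(z',v')_W=f(z,v)_W$. Hence $f(\tilde z,\tilde v)=e$, and so $\tilde z\sim_e\tilde v$. Next, choose $w$ with $w_W=x_W$ and $z\sim_e w$. The shared tuple also gives $f(z',x)_W=f(z,x)_W$. Hence $f(\tilde z,w)=f(z,w)$, and so $\tilde z\sim_e w$. Thus $z$ and $\tilde z$ have a common neighbor, and Claim~\ref{cl:alg}(a) yields $z\sim_e\tilde v$. The same argument with $\bar z,\bar z',\bar x$ yields $\bar z\sim_{\bar e}\tilde v$.

By Claim~\ref{cl:alg}(b),
\[
e\,f(\hat u,v_C)\,\bar e=e\,f(\hat u,\tilde v)\,\bar e\qquad\text{for every row $\hat u$ indexed by $C$.}
\]
Given a row $u$, let $\hat u$ agree with $z$ before $W$, with $u$ on $W$, and with $\bar z$ after $W$. Multiply the equation on the left and on the right by the elements of $M$ supplied by (P3). This gives $p\,f(u,v)_W\,s=p\,f(u,v')_W\,s$.
\end{proof}

\subsection{Short lists cover all but a few moments}

Let $u$ be a row of length $T$. For a proper ancestor $P$ of $W$ and subsets $S,\bar S\subseteq M$, consider
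\begin{equation}\label{eq:sets}
X=\{x\in V: f(u,x)_{[P^-,W^-)}\in S\},\qquad \bar X=\{x\in V: f(u,x)_{[W^+,P^+)}\in \bar S\}.
\end{equation}
Let $\mathcal L(u,W,p,s)$ be the list of those $(W,p,s)$-classes that contain a column predicted by some pair of nonempty sets of this form. By Claim~\ref{cl:few},
\begin{equation}\label{eq:list}
|\mathcal L(u,W,p,s)|\le h\cdot4^{|M|}\cdot4|M|^4=O(h).
\end{equation}

\begin{definition}[safe node]
A node $J$ is \emph{safe} for $v\in V$ if for every row $u$ there is a node $W\supseteq J$ such that $\mathcal L(u,W,p,s)$ contains the class of $v$, where $(p,s)$ is the context of $(u,v)$ at $W$.
\end{definition}

\begin{claim}[few unsafe nodes]\label{cl:safe}
There is $\Delta=(2h\log n)^{O(1)}$, independent of $T$ and $V$, such that for each $v\in V$, any $\Delta$ pairwise disjoint nodes include one that is safe for $v$.
\end{claim}
\begin{proof}
Let $R$ be an even constant such that every coloring of the pairs of $R/2$ points with $|M|^2$ colors has a monochromatic triangle. Let $\rho$ be the least integer above $4Rh(1+|M|\log n)$, and put $N=\rho^R+1$.

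\emph{Step 1: a stretch of time on which $v$ is uniform.}
For a column $w$ of any length, let $\psi(w)$ be the set of all values $f(u,w)$. Then $\psi$ is a morphism into the monoid of subsets of $M$. Cut $v$ at the left endpoints of the $\Delta$ given nodes, and apply (F3) to the images under $\psi$ of the parts between successive endpoints. For a suitable $\Delta=N^{O(1)}$, we obtain endpoints $c_0<\dots<c_N$ and a set $E=E^2$ with
\[
\psi(v_{[c_{i-1},c_i)})=E\qquad(1\le i\le N).
\]
Call the $c_i$ \emph{cuts}, and put $C=[c_0,c_N)$. \emph{Mark} the $N$ given nodes that start at $c_0,\dots,c_{N-1}$. We will find a safe marked node.

For every idempotent $e\in E$, there is a row $z$ indexed by $C$ with $f(z,v)_C=e$: choose it to have value $e$ between each two successive cuts. All rows with $f(z,v)_C=e$ have the common neighbor $v_C$. By Claim~\ref{cl:alg}(a), the set
\[
\Psi_e(J)=\Ext_e(z,J\cap C)
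\]
therefore does not depend on which of them is used. It contains $v$, and it shrinks as the interval $J$ grows.

\emph{Step 2: a marked node at which no majority is lost.}
The \emph{weight} of a node is the number of marked nodes contained in it. For $0\le k\le R$, a \emph{$k$-piece} is a maximal node of weight between $1$ and $\rho^k$. The $k$-pieces are disjoint and cover all marked nodes. For $k<R$, each $k$-piece lies in a $(k+1)$-piece.

The root has weight $N>\rho^k$, so every $k$-piece has a parent of weight above $\rho^k$. At each depth there are at most $N/\rho^k$ such parents. Hence there are at most $2hN/\rho^k$ $k$-pieces.

For $k<R$, let $W$ be a $k$-piece inside the $(k+1)$-piece $P$. Call $W$ \emph{bad} if it is the first or last $k$-piece in $P$, or if for some idempotent $e\in E$,
\[
|\Psi_e([P^-,W^+))|<\tfrac12|\Psi_e([P^-,W^-))|\quad\text{or}\quad
|\Psi_e([W^-,P^+))|<\tfrac12|\Psi_e([W^+,P^+))|.
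\]
These sizes are monotone and lie between $1$ and $n$. So for fixed $P$ and $e$, each inequality holds for at most $\log n$ pieces $W$. The number of marked nodes that lie in some bad piece is therefore at most
\[
\sum_{k=0}^{R-1}\frac{2hN}{\rho^{k+1}}\,\bigl(2+2|M|\log n\bigr)\,\rho^k=\frac{4Rh(1+|M|\log n)}{\rho}\,N<N .
\]
Fix a marked node $J$ that lies in no bad piece, and let $P_k$ be the $k$-piece containing it. For $k<R$, the piece $P_{k+1}$ contains marked nodes on both sides of $P_k$. Their left endpoints give cuts $\alpha_k,\bar\alpha_k$ with
\begin{equation}\label{eq:cuts}
P_{k+1}^-\le\alpha_k<P_k^-,\qquad P_k^+\le\bar\alpha_k<P_{k+1}^+ .
\end{equation}

\emph{Step 3: this node is safe.}
Let $u$ be any row. Color each pair $k<k'$ of even numbers in $[0,R)$ by
\[
\bigl(f(u,v)_{[\alpha_{k'},\alpha_k)},\ f(u,v)_{[\bar\alpha_k,\bar\alpha_{k'})}\bigr).
\]
Take a monochromatic triangle $k_1<k_2<k_3$, with color $(e,\bar e)$. On each side, the longest of the three intervals is the union of the other two, so $e$ and $\bar e$ are idempotent. They belong to $E$, because the intervals run between distinct cuts.

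Put $W=P_{k_1+1}$ and $P=P_{k_1+2}$. Since $k_2\ge k_1+2$, \eqref{eq:cuts} gives
\begin{equation}\label{eq:inside}
[P^-,W^-)\subseteq[\alpha_{k_2},\alpha_{k_1}),\qquad [W^+,P^+)\subseteq[\bar\alpha_{k_1},\bar\alpha_{k_2}).
\end{equation}
In particular, $P\subseteq C$.

Define a row $z$ indexed by $C$ as follows. It agrees with $u$ on $[\alpha_{k_2},\alpha_{k_1})$, and it has value $e$ against $v$ between each two successive cuts outside that interval. Define $\bar z$ in the same way from $[\bar\alpha_{k_1},\bar\alpha_{k_2})$ and $\bar e$. Then $f(z,v)_C=e$ and $f(\bar z,v)_C=\bar e$, which is (P1).

Let $X=\Psi_e([P^-,W^-))$ and $\bar X=\Psi_{\bar e}([W^+,P^+))$. Both contain $v$. By Step 1, we may compute them using $z$ and $\bar z$. Membership of $x$ in $X$ then depends only on $f(z,x)_{[P^-,W^-)}$, which equals $f(u,x)_{[P^-,W^-)}$ by \eqref{eq:inside}. The same holds on the right. So $X,\bar X$ have the form \eqref{eq:sets}.

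As $W$ is not bad, at least half of $X$ lies in $\Psi_e([P^-,W^+))\subseteq\Ext_e(z,W)$. Likewise, at least half of $\bar X$ lies in $\Psi_{\bar e}([W^-,P^+))\subseteq\Ext_{\bar e}(\bar z,W)$. This is (P2).

Finally, let $(p,s)$ be the context of $(u,v)$ at $W$. We have $C^-\le\alpha_{k_3}<\alpha_{k_2}<W^-\le\alpha_{k_1}$, so $f(z,v)_{[C^-,W^-)}=e\,f(u,v)_{[\alpha_{k_2},W^-)}$. Consequently
\[
p=f(u,v)_{[0,\alpha_{k_3})}\;e\;f(u,v)_{[\alpha_{k_2},W^-)}=f(u,v)_{[0,\alpha_{k_3})}\;e\;f(z,v)_{[C^-,W^-)}.
\]
Symmetrically, $s=f(\bar z,v)_{[W^+,C^+)}\;\bar e\;f(u,v)_{[\bar\alpha_{k_3},T)}$. This is (P3).

Hence the class of $v$ is in $\mathcal L(u,W,p,s)$, and $W\supseteq J$. Since $u$ was arbitrary, $J$ is safe.
\end{proof}

\section{Analysis: moving synaptic state into neurons}\label{sec:labels}

The lists of Section~\ref{sec:prediction} can be used only by a decoder that knows which interval to examine, and in which context. We obtain this information from a smaller monoid, by induction.

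\begin{claim}[labels for tame pairings]\label{cl:labels}
Let $f$ be a tame pairing. Any $n$ rows and $n$ columns of a common length can be given labels of $\polylog(n)$ bits, such that $f(u,v)$ is determined by the labels of $u$ and $v$. The decoder and the bound depend only on $f$ and $n$.
\end{claim}

Claim~\ref{cl:main}(b) follows at once. By Observation~\ref{obs:tame}, the pairing of the kernel is tame. Give each neuron the label of its presynaptic history and the label of its postsynaptic history, and apply the decoded map to $q_0$.

\begin{proof}
We use induction on $|M|$. The cases $|M|=1$ and $T=0$ are trivial. By Claim~\ref{cl:alg}(c), the induction hypothesis applies to every proper quotient of $M$.

Let $I$ be minimal among the ideals of $M$ that have at least two elements. Write $\gamma\equiv\gamma'$ if $\gamma=\gamma'$, or if
\begin{equation}\label{eq:cong}
\gamma,\gamma'\in I\quad\text{and}\quad x\gamma=x\gamma'\ \text{ for all }x\in I.
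\end{equation}
Because $I$ is an ideal, $\equiv$ is compatible with multiplication on both sides. Define $\equiv'$ in the same way, using $\gamma x=\gamma'x$.

\medskip
\emph{Case 1: both $\equiv$ and $\equiv'$ are equality.}
Labels for $M/I$ tell whether $f(u,v)\in I$, and give its value when it is not. It remains to distinguish the elements of $I$.

A \emph{test} is a triple $(e,x,y)\in M^3$ with $e$ idempotent. An element $\gamma$ \emph{passes} it if $ex\gamma ye=e$. Fix a test, and join $u$ to $v$ when $f(u,v)$ passes. Pad all rows and columns by a fixed pair of words of value $x$ on the left, and by one of value $y$ on the right. Claim~\ref{cl:alg}(a) then shows that each connected component of this graph is complete bipartite. Let every word store the index of its component, for every test. This takes $O(\log n)$ bits, and reveals which tests $f(u,v)$ passes.

We check that tests separate any two distinct $\gamma,\gamma'\in I$. Since $\equiv$ is equality, some $x\in I$ has $x\gamma\ne x\gamma'$. Since $\equiv'$ is equality, some $y\in I$ has
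\[
g:=x\gamma y\ \ne\ g':=x\gamma'y .
\]
At most one of $g,g'$ is a zero of $M$, so we may assume that $g$ is not. Then $MgM$ has at least two elements, and so equals $I$. By (F2), we can write $x=gx'$ and $y=y'g$. Put $g^*=x'\gamma y'$. Then $gg^*g=g$, so $e=gg^*$ is idempotent and $eg=g$. Moreover $g'\in gMg$, which gives $eg'=g'=g'g^*g$.

The element $\gamma$ passes the test $(e,x,yg^*)$, since $egg^*e=e$. If $\gamma'$ passed it, we would have $eg'g^*e=e$. Multiplying on the right by $g$ would give $g'=g$, a contradiction.

\medskip
\emph{Case 2: one of $\equiv,\equiv'$ is not equality.}
Reversing time if necessary, assume it is $\equiv$. Let $\pi:M\to M'$ be the corresponding proper quotient. We have $1\notin I$, since otherwise \eqref{eq:cong} would force equality. The value $\pi(\gamma)$ tells whether $\gamma\in I$, and determines $\gamma$ when $\gamma\notin I$.

For each given pair with $f(u,v)\in I$, let $t(u,v)$ be the least $t$ with $f(u,v)_{[0,t+1)}\in I$. There are at most $n^2$ such times. Partition $[0,T)$ into at most $2n^2+1$ intervals so that each of these times forms an interval by itself. Build a balanced binary tree with these intervals as leaves. Its height is $h=O(\log n)$, whatever the value of $T$.

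\emph{The labels.}
Apply Section~\ref{sec:prediction} to this tree and the given columns. Apply it also to the given rows, with the roles exchanged. For a word $w$, the ancestors of an unsafe node are unsafe, and the minimal unsafe nodes are disjoint. By Claim~\ref{cl:safe}, $w$ has at most $\Delta(h+1)$ unsafe nodes.

The label of $w$ has a record for the root and for each child of a node that is unsafe for $w$. The record of a node $J$ contains:
\begin{enumerate}
\item the position of $J$ in the tree, and the letter $w_J$ if $|J|=1$;
\item the label of $w_J$ for the pairing $\pi f$, obtained by induction from the given words restricted to $J$;
\item for each $(p,s)$, the index of the $(J,p,s)$-class of $w$;
\item for each $(p,s)$, the indices of the classes in $\mathcal L(w,J,p,s)$, each with the value $p\,f(\cdot,\cdot)_J\,s$ that $w$ has against the members of that class.
\end{enumerate}
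If labels for $\pi f$ have $\lambda'$ bits, then by \eqref{eq:list} the new labels have
\[
\bigl(1+2\Delta(h+1)\bigr)\bigl(\lambda'+O(h\log n)\bigr)=\polylog(n)
\]
bits.

\emph{The decoder.}
From the root records, compute $\pi f(u,v)$. If $f(u,v)\notin I$, we are done. Otherwise descend from the root, maintaining the following invariant. The current node $J$ contains $t(u,v)$, and both words have a record for it. If $(p,s)$ is the context of $(u,v)$ at $J$, the decoder knows $p$ and $\pi(s)$. At the root, $p=s=1$.

Since $J$ contains $t(u,v)$, we have $p\notin I$ and $p\,f(u,v)_J\in I$. By \eqref{eq:cong},
\begin{equation}\label{eq:sound}
f(u,v)=p\,f(u,v)_J\,s'\qquad\text{for every $s'$ with }\pi(s')=\pi(s).
\end{equation}
If $J$ is a leaf, then $|J|=1$, and the stored letters give the answer by \eqref{eq:sound}. Otherwise, try each such $s'$. If the $(J,p,s')$-class of either word appears in the other word's list, output the value stored with it. This is correct by \eqref{eq:sound}.

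Suppose no entry is found. The true $s$ was among the values tried, both here and at every ancestor of $J$. By the definition of safety, $J$ is unsafe for both words. So both have records for its left child $J_0$ and its right child $J_1$, and the decoder computes $\pi f(u,v)_{J_0}$ and $\pi f(u,v)_{J_1}$. From these it can tell whether $p\,f(u,v)_{J_0}\in I$.
\begin{itemize}
\item If so, then $t(u,v)\in J_0$. Move to $J_0$, keep $p$, and replace $\pi(s)$ by $\pi f(u,v)_{J_1}\,\pi(s)$.
\item If not, then $t(u,v)\in J_1$. Move to $J_1$, keep $\pi(s)$, and replace $p$ by $p\,f(u,v)_{J_0}$. This element lies outside $I$, so it is determined by its image under $\pi$.
\end{itemize}
The invariant is preserved. The descent ends after at most $h$ steps, with the value $f(u,v)$.
\end{proof}

\section{Conclusions}

\subsection{Takeaways for the design of kernels}

The search for alternatives to the BDH kernel can begin with a finite test on the transition table. A kernel that fails the test cannot make its state grow with the number of edges, once there are more than polylogarithmically many edges per neuron. No wiring, training, or neural code changes this. All kernels that pass the test support the same exact simulation of softmax attention, at costs that differ only by constant factors. The choice among them rests on those constants and on other criteria, such as trainability and reuse of memory.

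\subsection{Consequences for brain models}

Within the model, the proposal of \citet{bdh} that Hebbian learning is needed becomes a theorem. If working memory grows with the number of synapses in a densely connected network, then the plasticity rule admits wait, write, and hold patterns. These patterns can span several rounds. As the three-level additive rule shows, a synapse whose increments look additive can still have a gate.

\subsection{Scope and open questions}\label{sec:scope}

The kernel is fixed while $n$ grows. The exponent $c$ that our proof gives is very large, so the theorem provides no useful numerical bound at the size of a brain. Some dependence on the kernel is unavoidable. For $k\le n$, the mismatch counter stores $(k-1)n$ bits: use arbitrary columns of length $k-1$ against the zero row and the unit rows. We do not know whether $O(n\log n)$ bounds the capacity of every fixed non-Hebbian kernel.

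Randomness in the neurons is covered by our bounds. Independent randomness inside each synapse is not, and neither is precision that grows with $n$ or direct interaction between neighboring synapses. We leave the classification of those models open.

\appendix

\section{Deferred proofs}

\subsection{Verification of Table~\ref{tab:ex}}\label{apx:examples}

For the first three kernels, take $q=0$, $r_x=x$, $v_x=x$, $\uwait=\uhold=0$, and $\uwrite=1$.

For the three-level additive kernel, take $q=0$, $r_x=x$, $v_0=01$, $v_1=10$, $\uwait=\uhold=10$, and $\uwrite=01$. Equal words change nothing. Row $10$ against column $01$ adds one and then subtracts one, which fixes the states $0$ and $1$. Row $01$ against column $10$ subtracts one and then adds one, which takes $0$ to $1$. So \eqref{eq:gate} holds.

For the two-level additive kernel, any round with $a\ne b$ sends both states to the same state. Holding both states therefore forces $v_0=\uhold=v_1$, and then $r_0=r_1$.

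For the mismatch counter, waiting in a state $q<k$ forces $v_0=\uwait=v_1$, and then $r_0=r_1$. If $q=k$, then $r_0=r_1=k$.

In the last two cases, the same arguments exclude postsynaptic gates.

\subsection{Proof of Claim~\ref{cl:sim} and of the upper bound in Claim~\ref{cl:recall}}\label{apx:sim}

\paragraph{A write-once array.}
Fix a gate of length $\ell$, and choose $\theta$ with $\theta(r_x)=x$. Join each of $T$ \emph{slot} neurons to each of $d$ \emph{bit} neurons by a synapse. Orient the synapses so that the slots play the wait, write, and hold words. Bring all synapses to state $q$, as in the proof of Claim~\ref{cl:main}(a).

Group the subsequent rounds into steps of length $\ell$. Slot $\tau$ plays the write word in one designated step, the wait word in all earlier steps, and the hold word in all later steps. During a write, each bit neuron plays the word for the bit to be stored. At other times it plays the word for $0$. By \eqref{eq:gate}, at the start of every step, the weights at each written slot are exactly its stored bits.

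Numbers are sent only in the first round of a step. Unwritten slots emit $0$ and ignore their synaptic input. In one step, the network can thus multiply the stored matrix, or its transpose, by a vector. If slot $\tau$ emits $1$ and the other slots emit $0$, the bit neurons receive $y_\tau$. This solves $(T,d)$-recall. The registers need only hold counters and $O(1)$ further bits.

\paragraph{Attention.}
Give each head of each layer an array with $T$ slots and $2\beta D/H$ bit neurons, one for each bit of a key and a value. This uses $2LTD\beta$ synapses in total. In two's complement, a number is a fixed linear combination $\sum_j\omega_jx_j$ of its bits $x_j$. Token $t$ is processed by a head as follows.
\begin{enumerate}
\item Each coordinate of the new key and value is sent by wire to its $\beta$ bit neurons. Each extracts its own bit, and slot $t$ writes.
\item The $j$-th bit neuron of each key coordinate receives the matching query coordinate, and emits it multiplied by $\omega_j$. The value neurons emit $0$. Each written slot receives the exact inner product of the query with its key.
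\item Each written slot scales, rounds, and exponentiates as the Transformer does. One extra neuron sums the results and returns the sum by wire. Each written slot divides to obtain its attention weight.
\item The slots emit their attention weights. Each value bit neuron receives the weighted sum of its stored bits. Wires with weights $\omega_j$ combine these sums into the exact attention output, which is then rounded.
\end{enumerate}

\paragraph{The remaining operations.}
Use $O(D)$ further neurons per layer, each holding one intermediate number. Linear maps, and the sums in normalization, are computed by wires. The other operations are computed in registers. Every neuron keeps counters for the token, layer, step, and round, and emits $0$ outside its scheduled steps.

A layer takes $O(1)$ steps, so a token takes $O(L\ell)=O(L)$ rounds. All exact sums have $O(\beta+\log(TD))$ bits. Each layer has $HT$ slots, $2D\beta$ bit neurons, and $O(D)$ other neurons, which gives the stated bounds.\qed

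\end{document}
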